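# Minimax Choice of the Prior for Posterior Mode Estimation in Sparse Regression with Gaussian Design

Claude

*Autonomous unpublished manuscript*

Consider regression with $N$ observations, $P$ independent Gaussian covariates, $k$ nonzero coefficients, Gaussian noise of known variance and a bounded signal-to-noise ratio. Let $k\to\infty$, $P/N\to\infty$ and $2k\log(P/k)/N\to\kappa\in(0,\infty)$. We compare global posterior modes over the class of nonrandom coordinatewise penalties that threshold, are concave in the squared coefficient, and have a fixed shape on the scale of the universal threshold. The class contains best subset, $\ell_\nu$ for $\nu\le1$, SCAD, MCP and the elastic net.

For $\kappa\le3/5$, the smallest worst-case loss in this class is exactly $q/(1-q)$, where $q=\kappa(1-4\kappa/27)^2$. An explicitly tuned MCP attains it. For $\kappa<1$, the best tuned $\ell_\nu$ penalty improves on the lasso if and only if $0<1-\nu<\kappa/(1-\kappa)$, and the best exponent is $1-\kappa/3+o(\kappa)$ as $\kappa\to0$. For every $\kappa$, the whole class is bounded away from the minimax loss $e^\kappa-1$, which an information criterion approaches.

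Keywords: information criterion, lasso, $\ell_\nu$-penalized least squares, minimax concave penalty, model selection, noise sensitivity, sparsity, Subbotin prior, universal threshold.

## 1 Introduction

### 1.1 Background

A sparse sequence $\alpha\in\mathbb R^P$ is observed through
$$Y=X\alpha+Z,\qquad Z\sim \mathrm N(0,I_N),\tag{1}$$
and estimated by a posterior mode under a product prior:
$$\hat\alpha\in\arg\min_\beta\ \tfrac12\|Y-X\beta\|^2+\sum_{j=1}^P\mathrm{pen}(\beta_j).\tag{2}$$
The Subbotin prior gives the bridge penalty $\lambda|\beta_j|^\nu$ of Frank and Friedman (1993), which joins best subset ($\nu=0$) to the lasso ($\nu=1$). When $X=I$, its mode has threshold $t$ if $\lambda=b_\nu t^{2-\nu}$, where
$$b_\nu=\sup_{0<z\le1}z^{1-\nu}(1-z/2)=\frac{\{2(1-\nu)\}^{1-\nu}}{(2-\nu)^{2-\nu}}.\tag{3}$$

Sardy (2009) uses this relation to select $\lambda$ and $\nu$ together, and his simulations show that freeing $\nu$ helps. He leaves open whether asymptotic minimaxity extends beyond $X=I$, and what the choice of $\nu$ gains in theory. Both questions belong to a larger one: which prior has the best mode? Other candidates include SCAD (Fan and Li 2001), Gaussian scale mixtures (Griffin and Brown 2011) and the minimax concave penalty, MCP (Zhang 2010). The word minimax in this last name refers to the curvature of the penalty, not to a statistical loss.

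Rates of convergence for global modes (Zhang and Zhang 2012) are too coarse to settle the question. For Gaussian design with $k\log P=o(N)$, a convex method already attains the sharp minimax constant (Su and Candès 2016). With fewer observations, the exact worst-case loss of the lasso is known (Donoho, Maleki, and Montanari 2011; Bayati and Montanari 2012). Convex bridge penalties have been compared exactly (Weng, Maleki, and Zheng 2018), and Celentano and Montanari (2022) prove lower bounds for convex penalties in general.

For nonconvex thresholding, Donoho, Johnstone, and Montanari (2013) and Zheng, Maleki, Weng, Wang, and Long (2017) obtain minimax formulae for message passing algorithms. The latter paper, the closest to our question, transfers them to the global mode by the nonrigorous replica method.

### 1.2 Proposal

We calculate the loss of the global mode (2) for a class of possibly nonconvex penalties, find unfavorable sequences, and optimize over the penalty. The asymptotic regime is that of Donoho and Tanner (2009), in which the lasso breaks down at $\kappa=1$. Table 1 summarizes the results, under the assumptions of Section 2.1.

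Table 1: Worst-case limit of $\|\hat\alpha-\alpha\|^2/N$. The first three rows use the best nonrandom tuning.

| Estimators | Worst-case loss | As $\kappa\to0$, up to $O(\kappa^3)$ | At $\kappa=1/2$ |
|---|---|---|---|
| Lasso ($\kappa<1$), best subset ($\kappa\le1/2$) | $\kappa/(1-\kappa)$ | $\kappa+\kappa^2$ | $1$ |
| Best $\ell_\nu$, $0\le\nu\le1$ ($\kappa<1$) | see Theorem 3 | $\kappa+\kappa^2$ | $<1$ |
| Best penalty of the class ($\kappa\le3/5$) | $q/(1-q)$ | $\kappa+\frac{19}{27}\kappa^2$ | $0.750$ |
| All estimators | $e^\kappa-1$ | $\kappa+\frac12\kappa^2$ | $0.649$ |

Two effects compete. Concavity lets a group of true coefficients enter the fit together when none could enter alone. It also makes falsely selected coefficients large. The optimal penalty gains as much as possible from the first effect while the false coefficients still carry no energy in the limit.

Section 2 derives the loss. Section 3 proves the main result, the optimality of MCP. Section 4 treats the Subbotin exponent, and Section 5 compares the class with all estimators. Section 6 lists the limits of the results. The longer derivations are in the appendices.

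## 2 Loss of a posterior mode

### 2.1 Setting and class of priors

Throughout, $X$ has independent $\mathrm N(0,1/N)$ entries and is independent of $Z$. Put
$$\varphi=\sqrt{2\log(P/N)},\qquad K=N/\varphi^2,\qquad k=\lfloor\kappa K\rfloor ,$$
with $\kappa>0$ fixed. We assume that $\varphi\to\infty$ and $K\to\infty$ as $N\to\infty$. Then $2k\log(P/k)/N\to\kappa$, and $\varphi$ plays the role of the universal threshold. The loss $\ell=\|\hat\alpha-\alpha\|^2/N$ is also the excess prediction error at a new row of $X$.

**Definition 1** *The worst-case loss $R$ of an estimator is the infimum of the $t$ such that $\Pr(\ell>t)\to0$ for every deterministic sequence of vectors $\alpha$ with at most $k$ nonzero entries and $\|\alpha\|^2=O(N)$.*

**Definition 2** *The class $\mathcal P$ consists of the even functions $p:\mathbb R\to[0,\infty)$ such that $p(0)=0$, $v\mapsto p(\sqrt v)$ is concave on $[0,\infty)$, and $\liminf_{x\downarrow0}p(x)/x>0$. We write $R(p,\kappa)$ for the worst-case loss of (2) with $\mathrm{pen}(\beta)=\varphi^2p(\beta/\varphi)$.*

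The shape $p$ may depend on $\kappa$, but not on $N$ or on the data. All bounds below hold for any choice among the global minimizers. The class contains every nonzero penalty that is concave in $|x|$, and it is stable under adding a ridge term. Each $p\in\mathcal P$ is nondecreasing in $|x|$, continuous away from zero, and bounded below by a positive multiple of $\min(|x|,1)$.

The loss will depend on $p$ through the function
$$\Lambda(r)=\sup_{x>0}\frac{rx-x^2/2}{p(x)},\qquad r\ge0 .$$
This is the smallest multiple of $p$ that thresholds a scalar observation $r$ to zero. For $r>0$ the supremum can be restricted to $x\le r$. The function $\Lambda$ is finite, convex, zero at zero and positive elsewhere. Convexity and the substitution $x\to ax$ give
$$a\Lambda(r)\le\Lambda(ar)\le a^2\Lambda(r)\qquad(a\ge1).\tag{4}$$
Let $\tau=\Lambda^{-1}(1)$ be the threshold of $p$, and define
$$h(r)=\min\{1,1/\Lambda(r)\},\qquad c(r)=\Big(\frac{r\Lambda'(r)}{\Lambda(r)}-1\Big)1_{\{r>\tau\}},$$
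$$G(\rho)=\int_0^\rho rh(r)\,dr,\qquad F(\rho)=\int_0^\rho 2r\,c(r)\,dr .$$
By (4), $0\le c\le1$ almost everywhere. Directly from the definitions,
$$p(x)\ge h(r)(rx-x^2/2)\quad(r,x\ge0),\qquad (\log G')'(r)\ge-c(r)/r\quad\text{a.e.}\tag{5}$$

We also use the quadratic majorants of $p$, as in Geman and Reynolds (1992). For $x>0$, let $\omega(x)\ge0$ be the right derivative of $v\mapsto p(\sqrt v)$ at $x^2$, and put $\vartheta(x)=p(x)-\omega(x)x^2$.

**Property 1** *The function $\vartheta$ is nondecreasing and $0<\vartheta\le p$. Suppose that $u\ge0$ and $v\in\mathbb R$ satisfy $p(t)\ge ut-vt^2/2$ for all $t\ge0$. Then, for $x>0$ and $a\in\mathbb R$,*
$$\vartheta(x)+\frac{u^2x^2}{4\vartheta(x)}\le p(x)+\frac{vx^2}2,\tag{6}$$
$$uax-\frac{vx^2}2\le p(x)+\vartheta(x)(a^2-1).\tag{7}$$

Proof: the intercept of the tangent to a concave function is nondecreasing, and $p(t)\le\vartheta(x)+\omega(x)t^2$ for all $t$. The last condition of Definition 2 then forces $\vartheta>0$. The quadratic $\vartheta-ut+(\omega+v/2)t^2$ is nonnegative on $[0,\infty)$, so $u^2\le4\vartheta(\omega+v/2)$. This is (6). Adding $uax\le\vartheta a^2+u^2x^2/(4\vartheta)$ gives (7). □

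### 2.2 Exact loss

Fix a set $S$ of size $k$ containing the support of $\alpha$. Write $W=X/\sqrt K$, let $W_0$ hold its columns outside $S$, and let $E$ be the span of $Z$ and the columns of $X_S$. For a vector $b$ of any length, put $\langle f(b)\rangle=K^{-1}\sum_jf(b_j)$. The cost of fitting $y\in E$ with irrelevant covariates is
$$J(y,b)=\tfrac12\|y-W_0b\|^2+\langle p(b)\rangle .$$
The next result, proved in Appendix B, identifies $G$ as the least such cost and $F$ as the energy of the coefficients that achieve it.

**Proposition 1** *Let $p\in\mathcal P$ and $C<\infty$.*

*(a) If $y\in E$ is a function of $(Z,X_S)$ and $\Pr(\|y\|\le C)\to1$, then $\inf_bJ(y,b)\le G(\|y\|)+o_p(1)$.*

*(b) For each $\zeta>0$ there is an $\epsilon>0$ such that*
$$J(y,b)\ge G(\|y\|)+\epsilon\big(|\langle b^2\rangle-F(\|y\|)|-\zeta\big)_+-o_p(1),$$
*uniformly over $y\in E$ and $b$ with $\|y\|,\langle|b|\rangle,\langle b^2\rangle\le C$.*

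For $b\in\mathbb R^S$, define the deterministic functions
$$\rho(b)=\{1+\langle(\alpha_S/\varphi-b)^2\rangle\}^{1/2},\qquad\Psi(b)=G(\rho(b))+\langle p(b)\rangle .$$

**Theorem 1** *Let $p\in\mathcal P$ and let $\alpha$ be as in Definition 1. With probability tending to one, a mode $\hat\alpha=\varphi\hat b$ exists and $\hat\rho=\rho(\hat b_S)$ is bounded by a constant. Moreover*
$$\Psi(\hat b_S)=\min\Psi+o_p(1),\qquad \ell=\hat\rho^2-1+F(\hat\rho)+o_p(1).$$

Proof: we use facts (A2)–(A4) of Appendix A. At $\beta=\varphi b$, the criterion (2) divided by $N$ equals
$$J(y(b_S),b_{S^c})+\langle p(b_S)\rangle,\qquad y(b_S)=Z/\sqrt N+W_S(\alpha_S/\varphi-b_S).$$
By (A2), $\|y(b_S)\|=(1+o_p(1))\rho(b_S)$ uniformly in $b_S$.

With probability tending to one, every $b$ that does at least as well as zero has $\|Wb\|$ and $\langle\min(|b|,1)\rangle$ bounded by a constant. Write $b=b'+b''$, where $b'$ keeps the entries of modulus at most one. By (A3), $\|Wb'\|$ is bounded, and hence so is $\|Wb''\|$. Since $b''$ has $O(K)$ nonzero entries, (A4) bounds $\langle b''^2\rangle$. Thus $\langle|b|\rangle$ and $\langle b^2\rangle$ are bounded, and lower semicontinuity gives a minimizer.

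Apply Proposition 1(a) at a minimizer $b^*$ of $\Psi$, which satisfies $\rho(b^*)\le\rho(0)$. It shows that the minimal criterion is at most $\min\Psi+o_p(1)$. By Proposition 1(b), the minimal criterion is at least
$$\Psi(\hat b_S)+\epsilon\big(|\langle\hat b_{S^c}^2\rangle-F(\hat\rho)|-\zeta\big)_+-o_p(1).$$
Both claims follow, since $\zeta$ is arbitrary and $\ell=\hat\rho^2-1+\langle\hat b_{S^c}^2\rangle$. □

### 2.3 Unfavorable sequences

Consider $k$ coefficients all equal to $\varphi\theta$. For $0<x\le\theta$, put
$$\rho_\theta=\sqrt{1+\kappa\theta^2},\qquad D(\theta,x)=G(\rho_\theta)-G(\rho_{\theta-x})-\kappa p(x),\qquad L(\theta)=\kappa\theta^2+F(\rho_\theta).$$
Here $D$ is the gain from fitting the value $x$ instead of zero, and $L$ is the loss when zero is fitted. The function $L$ increases continuously from $0$ to $\infty$.

**Definition 3** *An amplitude $\theta>0$ is missed if $D(\theta,x)\le0$ for all $x\in(0,\theta]$. It is strictly missed if all these inequalities are strict.*

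**Proposition 2** *Let $p\in\mathcal P$. If $\theta$ is strictly missed, then $R(p,\kappa)\ge L(\theta)$. If $p$ is concave on $[0,\infty)$, then $R(p,\kappa)\le\sup\{L(\theta):\theta\text{ is missed}\}$.*

Proof: for the first claim take $\alpha_j=\varphi\theta$ on $S$. Let $b$ be $\hat b_S$ clipped to $[0,\theta]$, which increases neither $\Psi$ nor $\rho$. As $h$ is nonincreasing, $G(\sqrt{\cdot})$ is concave. With $D(\theta,0)=0$, Jensen's inequality gives
$$\Psi(b)\ge G(\rho_\theta)-k^{-1}\sum_{j\in S}D(\theta,b_j)-o(1).$$
By Theorem 1, also $\Psi(b)\le\Psi(0)+o_p(1)=G(\rho_\theta)+o_p(1)$. The function $-D(\theta,\cdot)$ is nonnegative and bounded away from zero on each $[\delta,\theta]$ with $\delta>0$. Hence $\langle b\rangle=o_p(1)$, so $\hat\rho\ge\rho_\theta-o_p(1)$ and $\ell\ge L(\theta)-o_p(1)$.

For the second claim take any $\alpha$. Let $d=\alpha_S/\varphi-\hat b_S$ and $\hat\theta=(\langle d^2\rangle/\kappa)^{1/2}$, so that $\ell=L(\hat\theta)+o_p(1)$. Subadditivity of $p$ and concavity of $p(\sqrt\cdot)$ give, for $0<z\le1$,
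$$\langle p(\hat b_S+zd)\rangle\le\langle p(\hat b_S)\rangle+\kappa p(z\hat\theta).$$
Therefore $\sup_zD(\hat\theta,z\hat\theta)\le\Psi(\hat b_S)-\min\Psi=o_p(1)$. Let $\theta_*$ be the supremum of the missed amplitudes, which we may assume finite. The function $\theta\mapsto\sup_zD(\theta,z\theta)$ is lower semicontinuous and positive on $(\theta_*,\infty)$. Since $\hat\theta$ is bounded with probability tending to one, $\hat\theta\le\theta_*+o_p(1)$. □

The difference $G(\rho_\theta)-G(\rho_{\theta-x})$ is $\kappa(\theta x-x^2/2)$ times an average of $h$, and this average lies in $[h(\rho_\theta),1]$. By the definition of $\Lambda$,
$$\theta<\tau\ \Rightarrow\ \theta\text{ is strictly missed},\qquad\theta\text{ is missed}\ \Rightarrow\ \theta\le\max(\tau,\rho_\theta).\tag{8}$$

## 3 The minimax prior

For $0<\kappa<9/4$, put
$$w_0=1-\frac{4\kappa}{27},\qquad q=\kappa w_0^2,\qquad\gamma=(1-q)^{-1/2}.$$
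In this range $w_0>2/3$ and $1-q=(1-4\kappa/9)^2(1-\kappa/9)>0$. Let
$$p^*(x)=\int_0^{|x|}(1-t/\gamma)_+\,dt .$$
In the units of (2), this is MCP with penalty level $\varphi$ and concavity parameter $\gamma$.

**Theorem 2** *In the setting of Section 2.1, $R(p^*,\kappa)\le q/(1-q)$ for $0<\kappa<9/4$. For $0<\kappa\le3/5$,*
$$\min_{p\in\mathcal P}R(p,\kappa)=R(p^*,\kappa)=\frac{q}{1-q}.$$

Proof of the upper bound: for $p^*$ we have $\Lambda(r)=r\max(1,r/\gamma)$. Thus $\tau=1$, $G'(r)=\min(1,\gamma/r)$ for $r\ge1$, and $F(\rho)=(\rho^2-\gamma^2)_+$.

Take $\theta_0=w_0\gamma$ and $x_0=2\gamma/3<\theta_0$. Then $\rho_{\theta_0}=\gamma$ and $\rho_{\theta_0-x_0}=\gamma(1-4\kappa/9)$, while $p^*(x_0)=4\gamma/9$. So $D(\theta_0,x_0)=0$ and $L(\theta_0)=q/(1-q)$.

For $\theta>\theta_0$ set $x=x_0+\theta-\theta_0$. Along this line,
$$\frac1\kappa\frac{dD}{d\theta}=\frac{\gamma\theta}{\rho_\theta^2}-(1-x/\gamma)_+ .$$
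The last term is at most $1/3$, and it vanishes once $\theta\ge\theta_0+\gamma/3$. Before that point, $\theta/\rho_\theta\ge w_0$ gives
$$\gamma\theta/\rho_\theta^2\ge w_0^2/(w_0+1/3)\ge4/9 .$$
The derivative is therefore positive. No $\theta>\theta_0$ is missed, and Proposition 2 applies.

Proof of the lower bound: let $p\in\mathcal P$ and $\kappa\le3/5$, so that $q<1/2$. We show that $L(\theta)\ge q/(1-q)$ whenever $D(\theta,x)\ge0$ for some $x\in(0,\theta]$. Every amplitude with a smaller value of $L$ is then strictly missed, and Proposition 2 concludes.

Write $\rho=\rho_\theta$ and normalize:
$$w=\theta/\rho,\qquad z=x/\rho,\qquad u=\rho_{\theta-x}/\rho,\qquad f=F(\rho)/\rho^2 .$$
Then
$$1+L(\theta)=\frac{1+f}{1-\kappa w^2},\qquad1-u^2=\kappa z(2w-z).\tag{9}$$
If $w\ge w_0$ there is nothing to prove. Suppose $w<w_0$. Then $u^2\ge1-\kappa w^2>1/2$, so $u>2/3$.

We first bound the gain in fit by the energy $f$ of the false coefficients. Let $I(s)=\int_s^1c(t\rho)\,dt/t$, so that $e^{I(s)}\le1/s$ for $s\le1$. By (5), $G'(s\rho)\le G'(\rho)e^{I(s)}$. Integration by parts gives
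$$\int_u^1e^{I(s)}ds=1-u+\int_u^1(s-u)e^{I(s)}\frac{c(s\rho)}s\,ds\le1-u+\int_u^1\frac{s-u}{s^3}\,s\,c(s\rho)\,ds .$$
The factor $(s-u)/s^3$ increases on $[u,1]$ because $u>2/3$. Also $\int_0^1s\,c(s\rho)\,ds=f/2$. Hence
$$G(\rho)-G(u\rho)\le\rho G'(\rho)(1-u)(1+f/2).$$
On the other hand, (5) gives $p(x)\ge\rho G'(\rho)(z-z^2/2)$. So $D(\theta,x)\ge0$ implies
$$\kappa(z-z^2/2)\le(1-u)(1+f/2).\tag{10}$$

Put $u_0=\{1-\kappa z(2w_0-z)\}^{1/2}\in(0,u)$. Since $z(1-z/2)^2\le8/27$ on $[0,1]$,
$$\{1-\kappa(z-z^2/2)\}^2=1-\kappa z(2-z)+\kappa^2z^2(1-z/2)^2\le u_0^2 .$$
The left side of (10) is thus at least $1-u_0$. Consequently
$$f\ge\frac{2(u-u_0)}{1-u}\ge\frac{2(u^2-u_0^2)}{1-u^2}=\frac{4(w_0-w)}{2w-z}\ge\frac{2(w_0-w)}{w_0}\ge1-\frac{w^2}{w_0^2}.$$
Finally, $1-q\ge q$ yields $(1+f)(1-q)\ge1-q+qf\ge1-\kappa w^2$. By (9), $1+L(\theta)\ge1/(1-q)$. □

Some restriction on $\kappa$ is necessary. For best subset with $\tau=1$, Proposition 2 gives $R=2(e^\kappa-1)$. This remains finite as $\kappa\uparrow9/4$, while $q/(1-q)$ diverges.

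## 4 Choice of the Subbotin exponent

For $0\le\nu\le1$, the Subbotin penalty with threshold $\tau$ is $p(x)=b_\nu\tau^{2-\nu}|x|^\nu$, with $p(0)=0$. By (3),
$$\Lambda(r)=(r/\tau)^{2-\nu},\qquad F(\rho)=(1-\nu)(\rho^2-\tau^2)_+ .$$
Let $M(\kappa,\nu)$ be the infimum of its worst-case loss over $\tau>0$.

**Theorem 3** *In the setting of Section 2.1, let $0<\kappa<1$, $0\le\nu\le1$ and $R_1=\kappa/(1-\kappa)$.*

*(a) $M(\kappa,\nu)\le R_1$, with strict inequality if and only if $0<1-\nu<R_1$.*

*(b) Put $\xi=(1-\nu)/\kappa$. As $\kappa\to0$, uniformly in $\nu$,*
$$M(\kappa,\nu)=R_1-2\xi(1-\xi)_+^2\,\kappa^3+o(\kappa^3).$$
*The largest gain is $(8/27+o(1))\kappa^3$, obtained at $\nu=1-\kappa/3+o(\kappa)$.*

Proof of (a): let $\tau_0=(1-\kappa)^{-1/2}$, so that $\theta\le\rho_\theta$ exactly when $\theta\le\tau_0$. By (8) and Proposition 2, $R=\kappa\tau^2$ for $\tau\ge\tau_0$. This equals $R_1$ at $\tau=\tau_0$. For $\tau^2=\tau_0^2-\delta$ with $\delta>0$, the same results give
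$$R\ge L(\tau)=R_1+(1-\kappa)(1-\nu-R_1)\delta .\tag{11}$$
So there is no gain when $1-\nu\ge R_1$. When $\nu=1$, we have $G'\le\tau$, and convexity of $\theta\mapsto\rho_\theta$ gives $D(\theta,x)\le\kappa\tau x(\theta/\rho_\theta-1)$. Every $\theta<\tau_0$ is strictly missed, and again there is no gain.

Now fix $0<1-\nu<R_1$ and let $\delta\downarrow0$. For $r\le\tau_0$ we have $G(r)=r^2/2+O(\delta^2)$. A missed $\theta\ge\tau$ is at most $\tau_0$ by (8). Take $x=t_\nu\theta$, where $t_\nu=2(1-\nu)/(2-\nu)$ is the maximizer in (3). Then
$$0\ge D(\theta,x)=\kappa b_\nu x^\nu(\theta^{2-\nu}-\tau^{2-\nu})+O(\delta^2).$$
Hence $\theta\le\tau+O(\delta^2)$ and $R\le L(\tau)+O(\delta^2)$. By (11), this is below $R_1$ for small $\delta$. □

Part (b) is proved in Appendix C. For every $\kappa\le1/2$, an intermediate exponent therefore beats both best subset and the lasso. The gain is of order $\kappa^3$, whereas MCP gains a term of order $\kappa^2$.

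## 5 Comparison with all estimators

Let $\mathrm{RSS}(T)$ be the residual sum of squares of the model $T$. For $\delta>0$, let $\hat T$ minimize
$$\log\mathrm{RSS}(T)+(1+\delta)|T|/K\qquad\text{over }|T|\le k,\tag{12}$$
and fit $\hat T$ by least squares. This is a variant of the extended BIC (Chen and Chen 2008). Since $\log v=\min_{s>0}(v/s+\log s-1)$, it is a best subset mode among models of size at most $k$, with its penalty level estimated jointly.

**Proposition 3** *In the setting of Section 2.1, the estimator (12) has $R\le e^{(1+\delta)\kappa}-1$, and every estimator has $R\ge e^\kappa-1$.*

Exponential growth of the minimax loss is due to Verzelen (2012), and the value $e^\kappa-1$ corresponds to the all-or-nothing threshold of Reeves, Xu, and Zadik (2019). Appendix D gives a proof in the present regime.

**Theorem 4** *In the setting of Section 2.1, $\inf_{p\in\mathcal P}R(p,\kappa)>e^\kappa-1$ for every $\kappa>0$.*

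Proof: suppose $D(\theta,x)\ge0$ for some $x\in(0,\theta]$. Put $\rho=\rho_\theta$, and let $r>0$ be random with $r^2$ uniform on $[\rho_{\theta-x}^2,\rho^2]$. The assumption reads $p(x)\le(\theta x-x^2/2)\,\mathrm Eh(r)$. Average (6) with $u=G'(r)$ and $v=h(r)$ to obtain
$$x\sqrt{\mathrm EG'(r)^2}\le\vartheta(x)+\frac{x^2\,\mathrm EG'(r)^2}{4\vartheta(x)}\le\theta x\,\mathrm E\frac{G'(r)}r .\tag{13}$$
By Cauchy–Schwarz and $\rho_{\theta-x}\ge1$, this gives $1\le\theta^2\mathrm Er^{-2}\le(\log\rho^2)/\kappa$. Thus $\rho^2\ge e^\kappa$.

Next, $H(r)=G'(r)\exp\{-\int_r^\rho c(s)\,ds/s\}$ is nondecreasing by (5). On $[1,\rho]$ it satisfies $H\le G'\le e^{F(\rho)/2}H$. Chebyshev's association inequality gives
$$\mathrm E\{H(r)/r\}\le\mathrm EH(r)\,\mathrm Er^{-1}\le2\,\mathrm EH(r)/(\rho+1).$$
Inserting this in (13) yields $1\le2\theta e^{F(\rho)/2}/(\rho+1)$, that is,
$$\kappa\le4e^{F(\rho)}\frac{\rho-1}{\rho+1}.\tag{14}$$

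If also $L(\theta)\le e^\kappa-1+\delta$, then $F(\rho)\le\delta$ and $\rho^2\le e^\kappa+\delta$. As $\delta\downarrow0$, the resulting bound on the right side of (14) tends to $4\tanh(\kappa/4)<\kappa$. So there is a $\delta>0$, depending only on $\kappa$, for which the amplitude with $L(\theta)=e^\kappa-1+\delta$ is strictly missed. Apply Proposition 2. □

## 6 Conclusion

When $N$ is of order $k\log(P/k)$, the choice of prior changes the leading constant of the worst-case loss. For $\kappa\le3/5$, MCP at the level $\varphi$ is an optimal member of $\mathcal P$. Selecting the penalty level from the data does strictly better than every member of $\mathcal P$, even when $k$ and the noise variance are known.

We have not determined the best penalty for $\kappa>3/5$. The lower bounds of Theorems 2–4 do not cover shapes that vary with $N$, or penalties outside $\mathcal P$ such as $\ell_\nu$ with $\nu>1$. The results concern global modes under independent Gaussian design. They provide neither a rate of convergence nor an algorithm for finding the mode.

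## A Facts on Gaussian matrices

We use two standard results for an $N\times m$ matrix $\Gamma$ with independent standard Gaussian entries. If $m\le N$, its singular values lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). For any $m$, any bounded $T\subset\mathbb R^m$ and $g\sim\mathrm N(0,I_m)$, the Chevet–Gordon inequality (Gordon 1985) states that
$$\mathrm E\sup_{v\in T}\|\Gamma v\|\le\sqrt N\sup_{v\in T}\|v\|+\mathrm E\sup_{v\in T}g^{\mathrm T}v .$$
Fix $C<\infty$.

**(A1)** *Uniformly for $m\le CK$, $\log\binom Pm\le m\varphi^2/2+o(N)$.* Indeed, $m\log(eP/m)=m\varphi^2/2+m\log(eN/m)$ and $K=o(N)$.

**(A2)** *The column norms of $X$ and the singular values of $[Z/\sqrt N,\ X_S]$ are all $1+o_p(1)$, uniformly.* This follows from the singular value bound, since $\log P=o(N)$ and $k=o(N)$.

**(A3)** *Uniformly over $v$ with $\langle|v|\rangle,\langle v^2\rangle\le C$,*
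$$\|Wv\|\le\langle|v|\rangle+\langle v^2\rangle^{1/2}+o_p(1).$$
To see this, let $T=\{v:\langle|v|\rangle\le s,\ \langle v^2\rangle\le t^2\}$. On $T$ we have $g^{\mathrm T}v\le\varphi sK+t\sqrt K\,\|(|g|-\varphi)_+\|$, and $\mathrm E\|(|g|-\varphi)_+\|^2=o(Pe^{-\varphi^2/2})=o(N)$. So $\mathrm E\sup_T\|Wv\|\le s+t+o(1)$. Gaussian concentration and a finite grid of values $(s,t)$ give the claim.

**(A4)** *For some $c_0>0$, with probability tending to one, $\|Xv\|\ge c_0\|v\|$ for all $v$ with at most $CK$ nonzero entries.* By (A3), such $v$ satisfy $\|Xv\|\le C'\|v\|$ with $C'=\sqrt C+2$. Take a $(c_0/C')$-net of the unit sphere of each support. By (A1), the nets have at most $e^{CN/2+o(N)}$ points in total. At each point, $\Pr(\|Xv\|\le2c_0)\le(4ec_0^2)^{N/2}$. A union bound concludes when $4ec_0^2<e^{-C}$.

## B Proof of Proposition 1

We condition on $(Z,X_S)$. Part (a) uses a greedy fit like that of Venkataramanan, Sarkar, and Tatikonda (2014). Part (b) takes a union bound at every intermediate stage, as in the generalized random energy model (Derrida 1985).

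**Part (a).** If $\|y\|\le\tau$, take $b=0$. Otherwise fix $\delta\in(0,1)$ and a grid $\tau=r_0<\dots<r_n$ of mesh at most $\delta$, with $r_n\ge C$. By the definition of $\Lambda$, there are $x_l>0$ and $\delta'>0$ such that
$$d_l:=(1-\delta')r_lx_l-(1+\delta')x_l^2/2\ge(1-\delta)\Lambda(r_l)p(x_l)\qquad(l<n).$$

Split the columns outside $S$ into $\lceil C'K\rceil$ groups, where $C'$ is a large constant. For large $N$, each group can be given at least $e^{\varphi^2/2}$ columns. Start from the residual $\mathbf r=y$ and inspect the groups in turn. When $\|\mathbf r\|\in(r_l,r_{l+1}]$, look in the next group for a column with
$$X_j^{\mathrm T}\mathbf r\ge(1-\delta')\|\mathbf r\|/\sqrt K,\qquad\|X_j\|^2\le1+\delta'.$$
The first condition asks a standard Gaussian variable to exceed $(1-\delta')\varphi$. So, given the past, such a column exists with probability $1-o(1)$. If it does, set $b_j=x_l$ and update $\mathbf r$. This lowers $\|\mathbf r\|^2/2$ by at least $d_l/K$.

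For $C'$ large, $\|\mathbf r\|\le\tau$ is reached with probability tending to one. At most $1+K(r_{l+1}^2-r_l^2)/(2d_l)$ steps start in $(r_l,r_{l+1}]$. Hence
$$J(y,b)\le\frac{\tau^2}2+\sum_{l:\,r_l<\|y\|}\frac{r_{l+1}^2-r_l^2}{2(1-\delta)\Lambda(r_l)}+o(1).$$
As $\delta\downarrow0$, the first two terms together converge to $G(\|y\|)$, uniformly for $\tau<\|y\|\le C$.

**Part (b).** Assume $C\ge1$ and put $B=3C+1$. By (A3), all residuals below have norm at most $B$ with probability tending to one. Replacing $p$ by $\min\{p,p(B)\}\in\mathcal P$ can only lower $J$, and it leaves $\Lambda$ unchanged on $[0,B]$. We may therefore assume that $p$ is bounded.

*Step 1: perturbing the penalty.* Here $\epsilon$ may have either sign. For $|\epsilon|\le h(B)/8$ and $r\le B$, let $h_\epsilon(r)$ be the largest $g\in[0,1]$ such that
$$p(x)+\epsilon x^2\ge g(rx-x^2/2)\qquad\text{for all }x\ge0.\tag{15}$$
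When $g+2\epsilon>0$, condition (15) is equivalent to
$$(g+2\epsilon)\,\Lambda\Big(\frac{gr}{g+2\epsilon}\Big)\le1 .\tag{16}$$
For $\epsilon\ge0$, $g=h(r)$ satisfies (15). For $\epsilon<0$, take $g=h(r)-4|\epsilon|\ge4|\epsilon|$. By (4), the left side of (16) is then at most
$$\frac{g^2}{g-2|\epsilon|}\Lambda(r)\le(g+4|\epsilon|)\Lambda(r)\le1 .$$
So $h_\epsilon$ is well defined, nonincreasing in $r$, and at least $h-4|\epsilon|$.

If $r<\tau$, then $h_\epsilon(r)=1$ for small $|\epsilon|$. If $r>\tau$ and $\Lambda'(r)$ exists, fix $\delta>0$ and take $g=h(r)+2\epsilon c(r)-\delta|\epsilon|$. The logarithm of the left side of (16) is $-\delta|\epsilon|/h(r)+o(|\epsilon|)$, which is negative for small $\epsilon\ne0$. Thus $h_\epsilon(r)\ge h(r)+2\epsilon c(r)-o(|\epsilon|)$ almost everywhere. By dominated convergence, uniformly for $\rho\le B$,
$$G_\epsilon(\rho):=\int_0^\rho rh_\epsilon(r)\,dr\ge G(\rho)+\epsilon F(\rho)-o(|\epsilon|).\tag{17}$$

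It now suffices to prove, for each fixed $\epsilon$ and uniformly in $(y,b)$, that
$$J(y,b)+\epsilon\langle b^2\rangle\ge G_\epsilon(\|y\|)-o_p(1).\tag{18}$$
Indeed $G_0=G$, and (17)–(18) at zero and at two small opposite values of $\epsilon$ give (b).

*Step 2: rounding.* Fix $\eta\in(0,1)$. Put $\bar b_j=0$ if $|b_j|<\eta$, and otherwise round $b_j$ toward zero to a multiple of $\eta^2$. Then $\bar b$ has $n\le CK/\eta$ nonzero entries. With $s=\langle|b|1_{\{|b|<\eta\}}\rangle$,
$$\langle|b-\bar b|\rangle\le s+C\eta,\qquad\langle(b-\bar b)^2\rangle\le C\eta,\qquad0\le\langle b^2\rangle-\langle\bar b^2\rangle\le2C\eta .$$
Let $\bar y$ be a nearest point to $y$ in a fixed $\eta$-net, of size $e^{O(K)}$, of the ball of radius $C$ in $E$. By (A3),
$$\|\bar y-W_0\bar b\|\le\|y-W_0b\|+s+O(\sqrt\eta)+o_p(1).$$
Let $u=\sup_{r\le B}rh_\epsilon(r)\le B$. The function $G_\epsilon$ is nondecreasing and $u$-Lipschitz, and $G_\epsilon(r)\le r^2/2$. By (15), $p(x)\ge u|x|-x^2$, so the entries set to zero carried a penalty of at least $us-C\eta$. Therefore
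$$J(y,b)+\epsilon\langle b^2\rangle\ge G_\epsilon(\|\bar y-W_0\bar b\|)+\langle p(\bar b)+\epsilon\bar b^2\rangle-O(\sqrt\eta)-o_p(1).\tag{19}$$

*Step 3: the union bound.* List the nonzero entries of $\bar b$ by decreasing modulus $x_1\ge\dots\ge x_n$, breaking ties by index. Let $V_i$ be the corresponding column of $X$, multiplied by the sign of the entry. Define
$$\mathbf r_0=\bar y,\qquad\mathbf r_i=\mathbf r_{i-1}-x_iV_i/\sqrt K,\qquad\rho_i=\|\mathbf r_i\|,\qquad a_i=\sqrt K\,|V_i^{\mathrm T}\mathbf r_{i-1}|/\rho_{i-1},$$
with $a_i=0$ if $\rho_{i-1}=0$.

Fix $\bar y$ and the positions and values of the first $m$ entries. Each $V_i$ is independent of the earlier columns, so $\varphi^2\sum_{i\le m}a_i^2$ is stochastically at most $\chi^2_m$. Chernoff's bound with parameter $(1-\varphi^{-2})/2$ gives, for fixed $\delta>0$,
$$\Pr\Big(\sum_{i\le m}a_i^2>m+\delta K\Big)\le\exp\{-m\varphi^2/2-\delta N/2+o(N)\}.$$
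The values, divided by $\eta^2$, form an integer vector of length $O(K)$ and $\ell_1$ norm $O(K)$. There are thus at most $\binom Pme^{O(K)}$ choices in all. By (A1) and a union bound over $m$,
$$\sum_{i\le m}(a_i^2-1)\le o_p(K)\qquad\text{uniformly in }\bar y,\ \bar b\text{ and }m\le n.\tag{20}$$

*Step 4: summing along the path.* Expanding the square gives
$$\rho_{i-1}^2-\rho_i^2\le(2\rho_{i-1}a_ix_i-\|V_i\|^2x_i^2)/K .\tag{21}$$
For $i\le\sqrt K$, the right side is at most $B^2a_i^2/(K\|V_i\|^2)$, which is $o_p(1)$ by (20). For $i>\sqrt K$ we have $x_i^2\le C\sqrt K$, so $|\rho_i-\rho_{i-1}|=o_p(1)$. In both cases, every $r$ between $\rho_i$ and $\rho_{i-1}$ satisfies $\rho_{i-1}\le r+o_p(1)$, uniformly.

The difference $G_\epsilon(\rho_{i-1})-G_\epsilon(\rho_i)$ is an average over such $r$ of $h_\epsilon(r)(\rho_{i-1}^2-\rho_i^2)/2$. By (15), inequality (7) applies with $u=rh_\epsilon(r)$ and $v=h_\epsilon(r)+2\epsilon$. Together with (21) and (A2), it gives
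$$K\{G_\epsilon(\rho_{i-1})-G_\epsilon(\rho_i)\}\le p(x_i)+\epsilon x_i^2+\vartheta(x_i)(a_i^2-1)+o_p(1)(a_i^2+x_i^2).$$
The weights $\vartheta(x_i)$ are positive, bounded and nonincreasing in $i$. Summation by parts and (20) therefore give $\sum_i\vartheta(x_i)(a_i^2-1)\le o_p(K)$. Also $\sum_i(a_i^2+x_i^2)=O_p(K)$ for fixed $\eta$. Summing over $i$,
$$G_\epsilon(\|\bar y\|)\le G_\epsilon(\|\bar y-W_0\bar b\|)+\langle p(\bar b)+\epsilon\bar b^2\rangle+o_p(1).$$
Combine this with (19) and let $\eta\downarrow0$ to obtain (18). □

## C Proof of Theorem 3(b)

By part (a) and its proof, we may assume that $\epsilon:=1-\nu\in(0,R_1)$ and $\tau\le\tau_0$. All error terms below are uniform in $(\nu,\tau)$ as $\kappa\to0$. Write
$$\tau^2=\tau_0^2-4\kappa\epsilon y,\qquad\theta^2=\tau_0^2-4\kappa\epsilon s,\qquad y\ge0,\quad0\le s\le1 .$$
Let $g(y)=y-y^2/2$ for $y\le1$, and $g(y)=1/2$ for $y\ge1$.

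Suppose $\theta\ge\tau$. Put $\rho=\rho_\theta$ and $\delta=\rho^2-\tau^2=4\kappa\epsilon(y-\kappa s)$. For $0<z\le1$ and $V=\kappa\theta^2z(2-z)$, direct substitution gives
$$\frac{G(\rho)-G(\rho_{\theta-z\theta})}{\kappa p(z\theta)}=\Big(\frac\theta\rho\Big)^{2-\nu}\psi(z)A(z),\tag{22}$$
where
$$\psi(z)=\frac{z^\epsilon(1-z/2)}{b_\nu},\qquad A(z)=\frac1V\int_0^V\Big(1-\frac{\min(v,\delta)}{\rho^2}\Big)^{-(2-\nu)/2}dv .$$
Since $V\to0$ and $\rho,\nu\to1$, we have $\log A(z)=(1/2+o(1))\,m(V)$, where $m(V)=Vg(\delta/V)$. Put $m_0=m(4\kappa\epsilon)\le2\kappa\epsilon$.

Write $z=t_\nu\zeta$, and note that $t_\nu/(2-t_\nu)=\epsilon$. Then $\log\psi(z)\le\epsilon(\log\zeta-\zeta+1)$, with equality at $\zeta=1$. Also $V\le(1+o(1))4\kappa\epsilon\zeta$, with asymptotic equality at $\zeta=1$. As $m$ is nondecreasing and $m(V)/V$ is nonincreasing,
$$\log A(z)\le\mu\max(1,\zeta),\qquad\text{where }\mu=(1/2+o(1))m_0=o(\epsilon).$$
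Maximizing over $\zeta$ bounds $\log(\psi A)$ by $-\epsilon\log(1-\mu/\epsilon)=(1+o(1))\mu$. The choice $\zeta=1$ attains this asymptotically. Thus
$$\log\sup_z\psi(z)A(z)=2\kappa\epsilon\{g(y)+o(1)\},\qquad(2-\nu)\log(\rho/\theta)=2\kappa\epsilon\{s+o(1)\}.$$

By (22), $\theta$ is not missed when $s<g(y)-o(1)$; such $\theta$ exceed $\tau$ because $g(y)\le y$. By (22) and (8), $\theta$ is strictly missed when $s>g(y)+o(1)$. No $\theta>\tau_0$ is missed. Since
$$L(\theta)=R_1-4\kappa^2\epsilon s+4\kappa\epsilon^2(y-\kappa s)_+,$$
Proposition 2 yields
$$R=R_1-4\xi\{g(y)-\xi y\}\kappa^3+o(\kappa^3).$$
The expression in braces is largest at $y=(1-\xi)_+$, where it equals $(1-\xi)_+^2/2$. Finally, $2\xi(1-\xi)_+^2$ has its unique maximum $8/27$ at $\xi=1/3$. □

## D Proof of Proposition 3

**Upper bound.** Let $|T|\le k$ and $m=|T\setminus S|\ge1$. Given $(Y,X_S)$, the ratio $U=\mathrm{RSS}(T)/\mathrm{RSS}(T\cap S)$ has the $\mathrm{Beta}(a,m/2)$ law with $a=(N-|T|)/2$. So
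$$\mathrm EU^{1-a}=\frac{\Gamma(a+m/2)}{\Gamma(a)\Gamma(1+m/2)}=e^{o(N)}.$$
Markov's inequality, (A1) and a union bound over at most $2^k\binom Pm$ models for each $m$ give
$$\log\mathrm{RSS}(T)\ge\log\mathrm{RSS}(T\cap S)-m/K-o_p(1)\qquad\text{uniformly in }T.\tag{23}$$

Comparing $\hat T$ with $\hat T\cap S$ in (12) shows that $|\hat T\setminus S|=o_p(K)$. Comparing $\hat T$ with $S$ gives $\mathrm{RSS}(\hat T)\le e^{(1+\delta)\kappa}\|Z\|^2$. By (A1) and the singular value bound, for each $\zeta>0$ the singular values of all matrices $[Z/\sqrt N,\ X_{S\cup T}]$ with $|T\setminus S|\le\zeta K$ lie within $\sqrt\zeta+o_p(1)$ of one. Hence $\mathrm{RSS}(\hat T)/N=(1+o_p(1))(1+\ell)$, which proves the upper bound.

**Lower bound.** We use an information argument of the kind found in Reeves, Xu, and Zadik (2019) and Niles-Weed and Zadik (2020). Fix $0<s<e^\kappa-1$. Draw $S$ uniformly among the sets of size $k$, and put $\alpha_j=\sqrt{sN/k}$ on $S$. Let $e_n$ be the Bayes risk for the loss $\ell$ from $n$ observations, each distributed as in (1). It is nonincreasing in $n$ and at most $s$.

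Take $t>t_0:=\kappa/\log(1+s)>1$ and $n_1=\lceil tN\rceil$. With $n_1$ observations, (23) holds with $m/(tK)$ in place of $m/K$. For $|T|=k$ and $m=\beta k$, the singular value bound gives $\mathrm{RSS}(T\cap S)/n_1=1+s\beta+o_p(1)$ uniformly. By concavity of the logarithm,
$$\log\frac{\mathrm{RSS}(T)}{\mathrm{RSS}(S)}\ge\beta\{\log(1+s)-\kappa/t\}-o_p(1).$$
The best model of size $k$ therefore misses only $o_p(k)$ elements of $S$. By (A1), the entropy of $S$ given this model is $o(N)$. So the mutual information between $\alpha$ and the $n_1$ observations is at least $\log\binom Pk-o(N)\ge\kappa N/2-o(N)$.

By the chain rule and the Gaussian maximum entropy bound, the same information is at most $\frac12\sum_{n<n_1}\log(1+e_n)$. Thus
$$\kappa\le\log(1+s)+(t-1)\log(1+e_N)+o(1).$$
Letting $t\downarrow t_0$ shows that $e_N\to s$.

Suppose an estimator had $R<s$, and pick $s'\in(R,s)$. Taking the worst $\alpha$ for each $N$ shows that $\Pr(\ell>s')\to0$ uniformly on the support of the prior. Projection onto the ball of radius $\sqrt{sN}$ does not increase $\ell$ and bounds it by $4s$. The projected estimator would have Bayes risk at most $s'+o(1)$, a contradiction. Hence $R\ge s$ for every $s<e^\kappa-1$. □
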